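# EXACTLY UNBIASED AND SECOND ORDER EFFICIENT ESTIMATION OF A SHIFT WITH MANY NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A shift parameter θ is observed through a known smooth channel, for example one with normal errors. The nuisance parameter of the channel has an unknown distribution G on a compact interval, and a proportional number of direct observations on G is available. We construct an estimate which is exactly unbiased for every n and G, with variance $1/(nI(G))+d(G)/n^2+O(n^{-5/2})$ uniformly in (θ, G). We identify $d(G)$ and show that, in the local minimax sense, no sequence of unbiased estimates has a smaller coefficient.

*AMS subject classification.* 62G05, 62G20, 62F10.

*Key words and phrases.* Mixture models, semiparametric models, unbiased estimation, second order efficiency, fixed set-up.

## 1. Shift mixtures with observations on G

Suppose θ is to be estimated from a mixture whose mixing distribution G is unknown but can be sampled directly. Hasminskii and Ibragimov (1983) found the information bound for this problem and attained it in the limit. Bhanja and Ghosh (1992) attained it by solving an estimating equation whose kernel has mean exactly zero, whatever G may be. Can an efficient *estimate* be exactly unbiased too? If so, by how much must its variance exceed the bound?

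We answer both questions when θ is a shift, G lives on a compact interval and the channel satisfies (A1)–(A3) below. Exact unbiasedness is compatible with efficiency, the excess variance is $O(n^{-2})$, and we find its best constant (Theorem 3.2). The same estimate stays unbiased for arbitrary fixed nuisance values under random switching (Corollary 3.3). We make no claim for the general mixture model, where an unbiased estimate need not exist.

The results we know for this model, including that of van der Vaart (1994) on maximum likelihood, are first order limit theorems. Second order efficiency in parametric families goes back to Rao (1961), Ghosh and Subramanyam (1974) and Efron (1975). Newey and Smith (2004) extended it to finitely many moment restrictions. These authors remove bias only to order $1/n$. Exact unbiasedness is more restrictive: by Mattner (1996), it can force inefficiency even in smooth parametric families. In the semiparametric shift problem of Dalalyan, Golubev and Tsybakov (2006), the second term has a larger, nonparametric order. Here there are infinitely many moment restrictions and an infinite dimensional nuisance parameter, and yet the second term has the parametric order.

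*Example 1.1* (Bhanja and Ghosh, 1992, Example 6.1). While a source is on, one records $X=\theta+\epsilon+\xi$, where $\epsilon\sim N(0,\sigma^2)$ with σ known and $\xi\sim G$. While it is off, one records $Y=\xi$. The estimate $\bar X-\bar Y$ is unbiased, but it is inefficient for every non-degenerate G with compact support (see Remark 3.2).

*The model.* Let S be a compact interval and $\mathcal G$ the set of probability measures on S. For $y\in S$, let $f(\cdot,y)$ be a known density on $\mathbb R$. Fix positive integers p and q. We observe independent variables $X_1,\dots,X_{np}$ and $Y_1,\dots,Y_{nq}$, where $Y_j\sim G$ and $X_i-\theta$ has the distribution $F_G$ with density
$$f_G(w)=\int f(w,y)\,dG(y).$$
The pair $(\theta,G)\in\mathbb R\times\mathcal G$ is unknown. This is Model III of Bhanja and Ghosh with θ acting as a shift.

Let $\omega(w)$ be either $e^{|w|}$ or $1+|w|$. Call a function *moderate* if it is bounded by $C\omega(w)^C$ for some C. Assume that

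(A1) $f>0$, $\log f$ is infinitely differentiable on $\mathbb R\times S$, and each of its partial derivatives of positive order is moderate, uniformly in y;

(A2) $f(w-u,\tilde y)/f(w,y)$ is moderate, uniformly in $|u|\le1$ and $y,\tilde y\in S$;

(A3) $\int\omega(w)^cf(w,y)\,dw<\infty$ for all c and y.

*Notation.* Constants do not depend on n, θ or G unless we say so. We write $Fg$ and $G\gamma$ for integrals, and drop the subscript G when it is the true value. Put $\lambda=q/p$, $s_G=-f_G'/f_G$ and
$$Kg(y)=\int g(w)f(w,y)\,dw,\qquad A_G\gamma(w)=\frac{\int\gamma(y)f(w,y)\,dG(y)}{f_G(w)},\qquad B_G=KA_G .$$

Note that

(1) $F(gA\gamma)=G(\gamma Kg)$. Hence B is self-adjoint and non-negative on $L_2(G)$, and $B1=1$. Also $F(gs)=Fg'$ when g and g′ are moderate.

Let $\nu$ be the measure on the disjoint union of $\mathbb R$ and S which equals $pF$ on $\mathbb R$ and $qG$ on S. Let $\mathcal H=L_2^0(F)\oplus L_2^0(G)$, with the inner product of $L_2(\nu)$; the superscript 0 means mean zero. List the variables $X_i-\theta$ and $Y_j$ together as $Z_1,\dots,Z_{n(p+q)}$, and put $\bar v=n^{-1}\sum_iv(Z_i)$. Then $E\bar v^2=\|v\|^2/n$ for $v\in\mathcal H$.

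For $t\in\mathbb R$, $\phi\in L_2^0(G)$ and $g\in L_2^0(F)$, define
$$v(t,\phi)=(ts+A\phi,\ \phi),\qquad g^\sharp=(g/p,\ -Kg/q).$$
The vectors $v(t,\phi)$ form the tangent space $\mathcal T$. By (1),
$$\langle g^\sharp,v(t,\phi)\rangle=t\,F(gs).\tag{1.1}$$
Following Bhanja and Ghosh, we obtain the optimal kernel from
$$R_G=(\lambda+B_G)^{-1},\quad \phi_G=-R_GKs_G,\quad I(G)=\|v(1,\phi_G)\|^2,\quad \psi_G=\frac{p\,(s_G+A_G\phi_G)}{I(G)}.\tag{1.2}$$

We need more smoothness in G than the continuity which they prove. Let $\mathcal C=C^1(S)$, with norm $\sup|\gamma|+\sup|\gamma'|$ and dual norm $\|\cdot\|_*$. Let $\mathcal W_c$ be the space of $C^3$ functions on $\mathbb R$ with $|g|_c=\max_{a\le3}\sup|g^{(a)}|\omega^{-c}<\infty$.

*Definition 1.1.* A map $G\mapsto\Gamma_G$ from $\mathcal G$ to a Banach space is *smooth* if there are linear maps $\dot\Gamma_G$ on $\mathcal C^*$ and a constant C such that, for all $G,H\in\mathcal G$,
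$$\|\Gamma_G\|+\|\dot\Gamma_G\|\le C,\qquad \|\dot\Gamma_H-\dot\Gamma_G\|\le C\|H-G\|_*,$$
$$\|\Gamma_H-\Gamma_G-\dot\Gamma_G(H-G)\|\le C\|H-G\|_*^2 .$$

**Lemma 1.1.** *The inverse $R_G$ exists on $\mathcal C$ and satisfies $\sup|R_G\gamma|\le C\sup|\gamma|$. Also $I(G)\ge1/C$. For some c, the following maps are smooth: $I(G)$; $R_G$ as an operator on $\mathcal C$; $A_G$ as an operator from $\mathcal C$ to $\mathcal W_c$; and $s_G$, $\psi_G$, $f(\cdot,y)/f_G$ as elements of $\mathcal W_c$, the last uniformly in y.*

The proof is in the Appendix. Put $\ell=\psi^\sharp$. From (1.1) and (1.2),

(2) $K\psi=-q\phi_G/I$, so that $\ell=v(1,\phi_G)/I$ and $\|\ell\|^2=1/I$. Moreover $\langle\ell,v(t,\phi)\rangle=t$, and $F_H\psi_H'=1$ for every $H\in\mathcal G$.

Thus $\mathcal T$ is closed, $\ell$ is the efficient influence function and I is the efficient information. We write Π for the orthogonal projection of $\mathcal H$ on $\mathcal T$.

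**Lemma 1.2.** *Every unbiased estimate T of θ satisfies*
$$\operatorname{Var}T=\frac1{nI}+E(T-\theta-\bar\ell)^2 .$$

*Proof.* We may suppose the variance is finite. Let $L_a$ be the likelihood ratio of $(\theta+a,(1+a\phi_G)G)$ to $(\theta,G)$. By (A1) and (A2), for small a its derivative in a is at most $C_n\prod_i\omega(X_i-\theta)^C$, which is square integrable. At $a=0$ the derivative is $nI\bar\ell$. Differentiating $E(TL_a)=\theta+a$ gives $\operatorname{Cov}(T,\bar\ell)=1/(nI)=\operatorname{Var}\bar\ell$. ∎

The second order term will be governed by the rate at which $\ell$ changes along the model.

*Definition 1.2.* For $(t,\delta)\in\mathbb R\times\mathcal C^*$, let $D(t,\delta)\in\mathcal H$ be the pair
$$\big((\dot\psi\delta-t\psi')/p,\ -K\dot\psi\delta/q\big),$$
with each component centred. Define $\mathcal D:\mathcal T\to\mathcal H$ by $\mathcal Dv(t,\phi)=D(t,\phi G)$, and put
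$$d(G)=\tfrac12\|\Pi\mathcal D\|_{HS}^2+\|(1-\Pi)\mathcal D\|_{HS}^2,\tag{1.3}$$
where HS denotes the Hilbert–Schmidt norm.

Observe that

(3) $\Pi\mathcal D$ is symmetric. Indeed, differentiating $F_H\psi_H'=1$ along $H=(1+a\phi)G$ gives $F\{s\,\dot\psi(\phi G)\}=-G(\phi K\psi')$. This holds first for bounded φ and then, by continuity, for all $\phi\in L_2^0(G)$. Hence, by (1),
$$\langle\mathcal Dv(t,\phi),v(\tilde t,\tilde\phi)\rangle=-t\tilde t\,F\psi''-\tilde t\,G(\phi K\psi')-t\,G(\tilde\phi K\psi').\tag{1.4}$$
In particular this form vanishes when $t=\tilde t=0$.

## 2. Construction of the estimate

We first build an equivariant estimate with the right quadratic term. We then use the direct observations to remove its bias exactly.

Let $\hat F$ and $\hat G$ be the empirical distributions of the X's and the Y's, and let id be the identity function. Put
$$\tau(t,H)=t+\hat F\psi_H(\cdot-t)-\hat GK\psi_H .$$

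*Definition 2.1.* Let $\hat\theta_1=\hat F\,\mathrm{id}-\hat GK\,\mathrm{id}$. Let $\hat\theta_2$ be the point of $[\hat\theta_1-1,\hat\theta_1+1]$ nearest to $\tau(\hat\theta_1,\hat G)$. Put
$$e(y)=\frac1{np}\sum_i\frac{f(X_i-\hat\theta_2,y)}{f_{\hat G}(X_i-\hat\theta_2)},\qquad \rho=R_{\hat G}(e-1).$$
Let $\hat G_2=(1+\rho)\hat G$ if $\sup|\rho|\le1$, and $\hat G_2=\hat G$ otherwise. Finally, let $T_n^0=\tau(\hat\theta_2,\hat G_2)$.

Note that

(4) $\hat Ge=1$, so $\hat G\rho=0$ and $\hat G_2\in\mathcal G$. The reweighting is one step of Fisher scoring for G. Adding a constant to all the X's adds the same constant to $T_n^0$.

*Definition 2.2.* Let $k=\lfloor nq/(p+q)\rfloor$. If $k=0$, put $T_n=\hat\theta_1$, which is unbiased. Otherwise let $\bar T$ be the average of $T_k^0$ over all choices of kp of the X's and kq of the Y's.

Given $k(p+q)$ points of S, choose kp of them at random. Replace each chosen point y by an independent draw from $f(\cdot,y)$, and treat these draws as X's and the remaining points as Y's. Let b be the expectation of $T_k^0$ in this artificial experiment; it is a known symmetric function of the points. Let $\hat b$ be the average of b over all subsets of $k(p+q)$ of the observed Y's, and put
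$$T_n=\bar T-\hat b .$$

To analyse $T_n$, let $\hat F_0$ be the empirical distribution of the $X_i-\theta$. Identifying measures with their distribution functions, put
$$\Delta_1=\int_S|\hat G-G|\,dy,\qquad \Delta_2=\int|\hat F_0-F|\,\omega^c\,dw .$$
Integration by parts gives $\|\hat G-G\|_*\le\Delta_1$ and $|(\hat F_0-F)g|\le\Delta_2\sup|g'|\omega^{-c}$.

We write $O_*(n^{-a})$ for a random element whose norm has $L_j$-norm at most $C_jn^{-a}$ for every j. We write $O_2(n^{-a})$ if this is asserted only for $j=2$.

(5) $\Delta_1+\Delta_2=O_*(n^{-1/2})$. Indeed, for $j\ge2$ the Marcinkiewicz–Zygmund inequality bounds the $L_j$-norm of $\hat F_0(w)-F(w)$ by $C_jn^{-1/2}P(|X_1-\theta|\ge|w|)^{1/j}$. By (A2) and (A3), this probability decreases faster than any power of $1/\omega$. Now apply Minkowski's inequality. The argument for $\Delta_1$ is the same.

Put $V(g)=(\hat F_0-F)g-(\hat G-G)Kg$, so that $V(\psi)=\bar\ell$.

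**Lemma 2.1.** *Let $G\mapsto g_G$ be smooth into $\mathcal W_c$. For $t\in\mathbb R$ and $H\in\mathcal G$, put $u=t-\theta$, $\delta=H-G$ and $\Delta=|u|+\|\delta\|_*+\Delta_1+\Delta_2$. Then*
$$\hat Fg_H(\cdot-t)-\hat GKg_H=V(g_G)-uFg_H'+\tfrac12u^2Fg_G''+V(\dot g_G\delta)-u(\hat F_0-F)g_G'+r,\tag{2.1}$$
*where $|r|\le C\omega(u)^c\Delta^3$ and C depends on g only through the constant of Definition 1.1. In particular, the left side equals*
$$V(g_G)-uFg_G'+O\big(\omega(u)^c(\Delta^2+\Delta^3)\big).\tag{2.2}$$

*Proof.* Since $GKg=Fg$, the left side is
$$F\{g_H(\cdot-u)-g_H\}+(\hat F_0-F)g_H(\cdot-u)-(\hat G-G)Kg_H .$$
Expand the first term to second order in u, using $\omega(w+u)\le\omega(w)\omega(u)$. In the second term, $g_H(\cdot-u)$ differs from $g_G+\dot g_G\delta-ug_G'$ by a function whose derivative is at most $C\Delta^2\omega(u)^c\omega^c$. In the third, $Kg_H=Kg_G+K\dot g_G\delta+O(\Delta^2)$ in $\mathcal C$. The bounds preceding (5) complete the proof. ∎

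**Lemma 2.2.** *There is a symmetric kernel $\kappa=\kappa_G$ such that*
$$T_n^0=\theta+\bar\ell+n^{-2}\sum_{i,j}\kappa(Z_i,Z_j)+O_*(n^{-3/2}).\tag{2.3}$$
*It is continuous in $(G,z,\tilde z)$ and bounded by $C\omega(z)^C\omega(\tilde z)^C$, where $\omega=1$ on S. It belongs to $\mathcal H\otimes\mathcal H$. Its bilinear form is $\frac12\langle\mathcal Dv,\tilde v\rangle$ for $v\in\mathcal T$ and $\tilde v\in\mathcal H$, and is zero on $\mathcal T^\perp\times\mathcal T^\perp$. Consequently*
$$2\iint\kappa^2\,d\nu\,d\nu=d(G),\tag{2.4}$$
*and d is bounded and continuous on $\mathcal G$.*

*Proof.* We have $\hat\theta_1-\theta=V(\mathrm{id})=O_*(n^{-1/2})$. Jensen's inequality gives $\omega(\hat\theta_1-\theta)=O_*(1)$, and hence $\omega(\hat\theta_2-\theta)=O_*(1)$. By (2.2) and (2),
$$\tau(\hat\theta_1,\hat G)=\theta+\bar\ell+O_*(n^{-1}).$$
Truncation changes this quantity by at most $|\tau(\hat\theta_1,\hat G)-\hat\theta_1|^2$. Thus
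$$\hat\theta_2-\theta=\bar\ell+O_*(n^{-1}).\tag{2.5}$$

Next take $g_H=f(\cdot,y)/f_H$ and $(t,H)=(\hat\theta_2,\hat G)$. The left side of (2.1) is then $e(y)-1$. Hence $\sup|e-1|$ and $\sup|\rho|$ are $O_*(n^{-1/2})$. The rule for $\sup|\rho|>1$ changes $\hat G_2$ by at most $\sup|\rho|^2=O_*(n^{-1})$ in the dual norm.

For $\gamma\in\mathcal C$, observation (1) applied at $\hat G$ shows that $\hat G(\gamma\rho)$ is the left side of (2.1) for $g_H=A_HR_H\gamma$. Also $F\{(AR\gamma)'\}=G(Ks\cdot R\gamma)=-G(\gamma\phi_G)$. So (2.2), (2.5) and $1-BR=\lambda R$ give, uniformly over the unit ball of $\mathcal C$,
$$\begin{aligned}(\hat G_2-G)\gamma&=(\hat F_0-F)AR\gamma+\lambda(\hat G-G)R\gamma+G(\gamma\phi_G)\bar\ell+O_*(n^{-1})\\&=\bar m_\gamma+O_*(n^{-1}),\end{aligned}\tag{2.6}$$
where
$$m_\gamma=p^{-1}v\big(0,R(\gamma-G\gamma)\big)+G(\gamma\phi_G)\,\ell\in\mathcal T .$$
Using (1) and (2),
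$$\langle m_\gamma,v(t,\phi)\rangle=-tG(\gamma\phi_G)+G(\gamma\phi)+tG(\gamma\phi_G)=G(\gamma\phi).$$

Define $\iota(z)=(\ell(z),\ \gamma\mapsto m_\gamma(z))\in\mathbb R\times\mathcal C^*$. By Lemma 1.1, it is continuous in $(G,z)$ and has moderate norm. It has mean zero under F and under G. The last display and (2) show that
$$\int\iota\,v\,d\nu=(t,\phi G)\quad\text{whenever }v\in\mathcal H\text{ and }\Pi v=v(t,\phi).\tag{2.7}$$
By (2.5) and (2.6), the error $\eta=(u,\delta)=(\hat\theta_2-\theta,\hat G_2-G)$ satisfies $\eta=\bar\iota+O_*(n^{-1})$, and both η and $\bar\iota$ are $O_*(n^{-1/2})$.

Now apply (2.1) to ψ at $(t,H)=(\hat\theta_2,\hat G_2)$. By (2),
$$u-uF\psi_H'=u\,\delta(K\psi_H')=u\,\delta(K\psi')+O_*(n^{-3/2}).$$
Therefore
$$T_n^0-\theta=\bar\ell+\overline{D\eta}+Q(\eta,\eta)+O_*(n^{-3/2}),$$
where Q is the symmetric bilinear form with $Q(\eta,\eta)=u\,\delta(K\psi')+\frac12u^2F\psi''$. The linear functional $\eta\mapsto\overline{D\eta}$ has norm $O_*(n^{-1/2})$, so we may replace η by $\bar\iota$. This gives (2.3), with κ the symmetrization of
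$$\kappa_0(z,\tilde z)=(D\iota(z))(\tilde z)+Q(\iota(z),\iota(\tilde z)).$$

The continuity and the bound follow from Lemma 1.1. The kernel is centred in each argument, so it lies in $\mathcal H\otimes\mathcal H$. By (2.7) and (1.4), the bilinear form of $\kappa_0$ is
$$\langle\mathcal D\Pi v,\tilde v\rangle-\tfrac12\langle\mathcal D\Pi v,\Pi\tilde v\rangle .\tag{2.8}$$
Symmetrizing and using (3) gives the stated form of κ. Hence
$$\iint\kappa^2\,d\nu\,d\nu=\tfrac14\|\Pi\mathcal D\|_{HS}^2+\tfrac12\|(1-\Pi)\mathcal D\|_{HS}^2,$$
which is (2.4). The properties of d follow from (2.4), (A2) and (A3). ∎

**Lemma 2.3.** *$T_n$ is unbiased for all n, θ and G, and*
$$T_n=\theta+\bar\ell+n^{-2}\sum_{i\ne j}\kappa(Z_i,Z_j)+O_2(n^{-3/2}).\tag{2.9}$$

*Proof.* We may suppose $k\ge1$, so that k and n have the same order.

Consider a sample with k in place of n and with $\theta=0$. Generate each $X_i$ from a latent variable $\xi_i\sim G$. Let $\mathcal M$ be the unordered pool of the kp latent variables and the kq direct observations. The members of the pool are i.i.d. with law G, and
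$$b(\mathcal M)=E(T_k^0\mid\mathcal M).\tag{2.10}$$
So $E\hat b=E_{0,G}T_k^0$. By equivariance, $E\bar T=\theta+E_{0,G}T_k^0$. This proves unbiasedness.

Put $\beta=\int\kappa(z,z)\,d\nu$. The diagonal terms in (2.3), for sample size k, contribute $\beta/k+O_2(k^{-3/2})$. Averaging over subsamples turns the linear term into that of the full sample. It turns the off-diagonal term into $n^{-2}\sum_{i\ne j}c_{ij}\kappa(Z_i,Z_j)$, with constants $c_{ij}=1+O(1/k)$. Terms belonging to different unordered pairs are uncorrelated, so
$$\bar T=\theta+\bar\ell+n^{-2}\sum_{i\ne j}\kappa(Z_i,Z_j)+\beta/k+O_2(n^{-3/2}).$$

It remains to prove that $b(\mathcal M)=\beta/k+O_2(k^{-3/2})$. Insert (2.3) into (2.10). Both $\hat F_0\psi$ and $\hat GK\psi$ have conditional mean equal to the average of $K\psi$ over the pool. So the linear term contributes zero.

For the off-diagonal term, define four bounded, centred kernels on $S\times S$. Let $\kappa_{XX}$, $\kappa_{XY}$, $\kappa_{YX}$, $\kappa_{YY}$ be the four pieces of κ, with K applied in each argument that ranges over $\mathbb R$. Put
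$$\kappa^*=p^2\kappa_{XX}+pq(\kappa_{XY}+\kappa_{YX})+q^2\kappa_{YY}.$$
Then $E\{\sum_{i\ne j}\kappa(Z_i,Z_j)\mid\mathcal M\}$ is the average, over ordered pairs of distinct members of the pool, of
$$k^2\kappa^*-k(p\kappa_{XX}+q\kappa_{YY}).$$

For $\phi,\tilde\phi\in L_2^0(G)$, observations (1) and (3) give
$$\iint\kappa^*\,(\phi\otimes\tilde\phi)\,dG\,dG=\tfrac12\langle\mathcal Dv(0,\phi),v(0,\tilde\phi)\rangle=0 .$$
As $\kappa^*$ is centred, it vanishes $G\otimes G$-almost everywhere. The average of a bounded centred kernel over the pairs is $O_2(1/k)$. Hence the off-diagonal term contributes $O_2(k^{-2})$ to $b(\mathcal M)$, as required. ∎

## 3. A lower bound and the main result

Let $\mathcal U_\varepsilon$ be the set of $(\theta,G)$ with $|\theta-\theta_0|\le\varepsilon$, $G\ll G_0$ and $|dG/dG_0-1|\le\varepsilon$.

The next proof uses the van Trees method (see Gill and Levit, 1995), with data-dependent weights in the spirit of Bobrovsky, Mayer-Wolf and Zakai (1987). We apply it to the random target $\theta+\bar\ell$ supplied by Lemma 1.2.

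**Lemma 3.1.** *For any unbiased estimates $\tilde T_n$, any $(\theta_0,G_0)$ and any $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal U_\varepsilon}\ n^2\Big\{\operatorname{Var}_{\theta,G}\tilde T_n-\frac1{nI(G)}\Big\}\ge d(G_0).\tag{3.1}$$

*Proof.* Form $\mathcal H$, $\mathcal T$, $\mathcal D$ and the $Z_i$ at $(\theta_0,G_0)$. Choose an orthonormal basis $v_j=v(t_j,\phi_j)$ of $\mathcal T$ with every $\phi_j$ bounded. Fix a finite $J\le\dim\mathcal T$ and bounded $h_1,\dots,h_J\in\mathcal H$. Constants in this proof may depend on these choices.

For small $a\in\mathbb R^J$, put
$$\theta_a=\theta_0+\sum_j a_jt_j,\qquad G_a=\Big(1+\sum_j a_j\phi_j\Big)G_0 .$$
Let $L_a$ be the likelihood and let $\partial_j=\partial/\partial a_j$. Write $\langle\cdot,\cdot\rangle_a$ for p times the covariance on $\mathbb R$ plus q times the covariance on S, both computed under a.

We have
$$\partial_j\log L_a=\sum_i\sigma_{j,a}(Z_i),\qquad \tau_a:=\tau(\theta_a,G_a)=\theta_a+n^{-1}\sum_i\ell_a(Z_i),$$
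where $\sigma_{j,a}$ is the score of one observation and
$$\ell_a=\big(\psi_{G_a}(\cdot-\theta_a+\theta_0)/p,\ -K\psi_{G_a}/q\big).$$
By (A1), (A2) and Lemma 1.1, $\sigma_{j,a}$ and $\partial_j\ell_a$ are continuous in a and uniformly moderate. At $a=0$, the first equals $v_j$ and the second, once centred, equals $\mathcal Dv_j$. By Lemma 1.2, the quantity in braces in (3.1), at $(\theta_a,G_a)$, is $E_a(\tilde T_n-\tau_a)^2$.

Let π be a probability density which is the square of a $C^\infty$ function supported in a small ball about 0. Take the ball so small that $(\theta_a,G_a)\in\mathcal U_\varepsilon$ on it. Put $\Gamma_j=\bar h_j-E_a\bar h_j$ and
$$\Lambda=\sum_j\frac{\partial_j(\pi L_a\Gamma_j)}{\pi L_a}=\sum_j\big\{\Gamma_j\,\partial_j\log L_a-\langle\sigma_{j,a},h_j\rangle_a\big\}+\sum_j\Gamma_j\,\partial_j\log\pi .$$
Let $\mathbb E$ denote expectation over the data and $a\sim\pi$. We may assume $\mathbb E(\tilde T_n-\tau_a)^2<\infty$. Since $\tilde T_n$ does not depend on a, integration by parts in a gives
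$$n\,\mathbb E\{(\tilde T_n-\tau_a)\Lambda\}=n\sum_j\mathbb E(\Gamma_j\,\partial_j\tau_a)=\sum_j\int\langle\partial_j\ell_a,h_j\rangle_a\,\pi(a)\,da .$$

The last sum in Λ has second moment $O(1/n)$, because π has finite Fisher information. The first sum is a centred sum of products of normalized sums. Its second moment under a is
$$\sum_{i,j}\big\{\langle\sigma_{i,a},\sigma_{j,a}\rangle_a\langle h_i,h_j\rangle_a+\langle\sigma_{i,a},h_j\rangle_a\langle\sigma_{j,a},h_i\rangle_a\big\}+O(1/n),$$
uniformly in a, where the error comes from the fourth cumulants.

Use the inequality $x^2\ge2x\Lambda-\Lambda^2$ with $x=n(\tilde T_n-\tau_a)$. Let $n\to\infty$, and then shrink the support of π. The left side of (3.1) is then at least
$$2\sum_j\langle\mathcal Dv_j,h_j\rangle-\sum_j\|h_j\|^2-\sum_{i,j}\langle v_i,h_j\rangle\langle v_j,h_i\rangle .\tag{3.2}$$

By continuity, this bound holds for all $h_j\in\mathcal H$. Take $h_j=(1-\frac12\Pi_J)\mathcal Dv_j$, where $\Pi_J$ projects on the span of $v_1,\dots,v_J$. By the symmetry in (3), the expression (3.2) becomes
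$$\sum_{j\le J}\|\mathcal Dv_j\|^2-\tfrac12\sum_{i,j\le J}\langle\mathcal Dv_j,v_i\rangle^2 .$$
As J increases to $\dim\mathcal T$, this tends to $\|\mathcal D\|_{HS}^2-\frac12\|\Pi\mathcal D\|_{HS}^2=d(G_0)$. ∎

The lemmas now give our main result.

**Theorem 3.2.** *Assume (A1)–(A3), and let d be given by (1.3).*

(a) *For all $n\ge1$, $\theta\in\mathbb R$ and $G\in\mathcal G$,*
$$E_{\theta,G}T_n=\theta,\qquad \Big|\operatorname{Var}_{\theta,G}T_n-\frac1{nI(G)}-\frac{d(G)}{n^2}\Big|\le\frac C{n^{5/2}},$$
*where C depends only on f, S, p and q.*

(b) *Every unbiased estimate has variance at least $1/(nI(G))$, and every sequence of unbiased estimates satisfies (3.1). For $T_n$, the left side of (3.1) tends to $d(G_0)$ as $\varepsilon\downarrow0$.*

*Proof.* By (2.4), the quadratic term in (2.9) has second moment $d(G)/n^2+O(n^{-3})$. So Lemmas 1.2 and 2.3 give (a). Part (b) follows from Lemmas 1.2 and 3.1, part (a) and the continuity of d. ∎

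The noise in Example 1.1 need not be i.i.d. if the experimenter randomizes the switch.

**Corollary 3.3.** *Assume (A1)–(A3). Let $\xi_1,\dots,\xi_N$, with $N=n(p+q)$, be arbitrary fixed points of S, and let $G_N$ be their empirical distribution. Choose np indices at random. For each chosen i, observe θ plus an independent draw from $f(\cdot,\xi_i)$. For each other i, observe $\xi_i$. Then*
$$ET_n=\theta,\qquad \operatorname{Var}T_n=\frac1{nI(G_N)}+O(n^{-3/2}),$$
*uniformly in θ and the $\xi_i$.*

*Proof.* The case $k=0$ is immediate. Otherwise, both $E\bar T-\theta$ and $E\hat b$ equal the average of b over all subsets of $k(p+q)$ of the $\xi_i$. So $T_n$ is unbiased.

Take $G=G_N$, and consider a random subsample of kp chosen and kq unchosen indices. Observation (5) remains true for it, with k in place of n. To see this, split $\hat F_0-F$ into its conditional mean given the indices and a sum of conditionally independent centred terms. The Marcinkiewicz–Zygmund inequality handles the latter. For the former, and for $\hat G-G$, use Theorem 4 of Hoeffding (1963): a convex function of a sample sum has no larger mean without replacement than with replacement.

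The expansions in the proof of Lemma 2.2 used only (5) and Jensen's inequality. They therefore give $T_k^0=\theta+\bar\ell+O_*(1/k)$, and here too $E\bar\ell=0$. Applying this to a population of size exactly $k(p+q)$ shows that $|b|\le C/k$ everywhere. Hence $T_n=\theta+\bar\ell+O_2(1/n)$. Finally,
$$n\operatorname{Var}\bar\ell=\frac{F\psi^2-G(K\psi)^2}p+\frac N{N-1}\Big(\frac1p+\frac1q\Big)G(K\psi)^2=\frac1{I(G_N)}+O(1/n).\qquad∎$$

We do not claim second order optimality in this fixed set-up.

*Remark 3.1.* Assumptions (A1)–(A3) are easily checked in the following cases.

*Case I.* $f(\cdot,y)$ is the $N(\mu(y),\sigma^2)$ density with $\mu\in C^\infty(S)$, and $\omega(w)=e^{|w|}$. This includes Example 1.1.

*Case II.* $f(w,y)=f_0(w-y)$ with $f_0$ logistic, and $\omega(w)=1+|w|$.

*Remark 3.2.* Consider Example 1.1, scaled so that $\sigma=1$, and write $W=\xi+\epsilon$. Here $s=\mathrm{id}-A\,\mathrm{id}$, so (1.2) and (2) give
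$$\psi/p=\mathrm{id}/I-A\chi,\qquad\text{where }\chi=\mathrm{id}/I+K\psi/q .\tag{3.3}$$

Suppose ψ is affine. Then $\psi'=1$, and χ is affine with positive slope. So (3.3) makes the bounded function $E(\xi\mid W=w)$ affine, and hence constant. Its derivative is $\operatorname{Var}(\xi\mid W=w)$, so G is degenerate.

Now $d(G)=0$ implies $\mathcal Dv(1,0)=0$, that is, ψ is affine. Therefore $d(G)>0$ for every non-degenerate G, and the order $n^{-2}$ in Theorem 3.2 cannot be improved.

The operator $\mathcal D$ can also be written without derivatives in G. The space $\mathcal T^\perp$ consists of the $\zeta^\sharp$ with $F\zeta=F(\zeta s)=0$. Along $(1+a\phi)G$, the derivative of $A\gamma$ for fixed γ is $\operatorname{Cov}(\phi(\xi),\gamma(\xi)\mid W)$. Differentiating (3.3) and integrating against ζ therefore gives
$$\langle\mathcal Dv(t,\phi),\zeta^\sharp\rangle=-E\big[\zeta(W)\{t\psi'(W)/p+\operatorname{Cov}(\phi(\xi),\chi(\xi)\mid W)\}\big].\tag{3.4}$$
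Formulas (1.4) and (3.4) together determine $d(G)$.

*Remark 3.3.* Bhanja and Ghosh evaluate the optimal kernel at empirical distributions of the Y's. This suffices to first order, but the reweighting in Definition 2.1 matters to second order.

Suppose we use $\hat G$ in place of $\hat G_2$. The proofs of Lemmas 2.2 and 2.3 go through, with Π in (2.8) replaced by the oblique projection $v\mapsto v(\langle\ell,v\rangle,v|_S)$. By (3), the resulting symmetric kernel differs from κ only on $\mathcal T^\perp\times\mathcal T^\perp$. In Example 1.1, by (3.4), its quadratic form there is
$$q^{-1}E\big[\zeta(W)\operatorname{Cov}(K\zeta(\xi),\chi(\xi)\mid W)\big].$$

Let G have exactly two support points. Then χ is not constant on them, since otherwise (3.3) would make ψ affine. The form is thus a non-zero multiple of
$$E[\zeta(W)E(\xi\mid W)]\cdot E[\zeta(W)\operatorname{Var}(\xi\mid W)].$$
Both conditional moments are bounded and non-constant, while s is unbounded. So neither lies in the span of 1 and s, and the form is not identically zero. At every such G, omitting the reweighting makes the coefficient of $n^{-2}$ strictly larger than $d(G)$.

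*Remark 3.4.* In the terminology of Hodges and Lehmann (1970), $T_n$ has the finite deficiency $I(G)d(G)$ relative to the information bound. For degenerate G, the two terms of (1.3) reduce to the Bhattacharyya term and the curvature term in Efron's (1975) parametric formula.

*Remark 3.5.* Apart from one-dimensional integrals, computing $T_k^0$ requires only linear systems of order at most kq. The averages in Definition 2.2 can be simulated. One replicate is the value of $T_k^0$ on a random subsample, minus its value on an artificial sample generated from a random subset of the Y's. Given the data, a replicate has mean $T_n$, and its mean squared error is $O(1/n)$. The average of any number of replicates is therefore exactly unbiased. With at least $n^{3/2}$ independent replicates, it satisfies Theorem 3.2(a) as well.

## Appendix

*Proof of Lemma 1.1.* Smoothness is preserved by bounded linear and bilinear operations. It is also preserved by inversion in a Banach algebra when the inverses are uniformly bounded, because
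$$\Gamma_H^{-1}-\Gamma_G^{-1}=-\Gamma_H^{-1}(\Gamma_H-\Gamma_G)\Gamma_G^{-1}.$$
Multiplication is bounded from $\mathcal W_c\times\mathcal W_{c'}$ to $\mathcal W_{c+c'}$. By (A1)–(A3), K is bounded from every $\mathcal W_c$ to $\mathcal C$. We increase c finitely many times below.

Fix $y_0\in S$ and put $r(w,y)=f(w,y)/f(w,y_0)$. By (A1) and (A2), the functions r and $1/r$, and all partial derivatives of r, are moderate. Hence
$$(\delta,\gamma)\mapsto\big[w\mapsto\delta(\gamma\,r(w,\cdot))\big]$$
is a bounded bilinear map from $\mathcal C^*\times\mathcal C$ to some $\mathcal W_c$. The same is true with $r\,\partial_w\log f$ in place of r.

Write $r_\delta(w)=\delta(r(w,\cdot))$. For $G\in\mathcal G$ we have $r_G\ge\inf_yr(\cdot,y)$, so $1/r_G$ is bounded in some $\mathcal W_c$. The identity
$$\frac1{r_H}-\frac1{r_G}+\frac{r_{H-G}}{r_G^2}=\frac{r_{H-G}^2}{r_G^2\,r_H}$$
shows that $1/r_G$ is smooth, with derivative $\delta\mapsto-r_\delta/r_G^2$. It follows that $s_G$, $A_G$, $B_G$ and $f(\cdot,y)/f_G=r(\cdot,y)/r_G$ are smooth, the last uniformly in y.

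The same bounds give $|A_G\gamma|_c\le C\,G|\gamma|$. So $B_G$ maps $L_2(G)$ into $\mathcal C$ with uniformly bounded norm. Given $\gamma\in\mathcal C$, observation (1) provides a solution $\phi^0\in L_2(G)$ of $(\lambda+B_G)\phi^0=\gamma$, with norm at most $\sup|\gamma|/\lambda$. Put
$$\phi=(\gamma-B_G\phi^0)/\lambda .$$
This function lies in $\mathcal C$, equals $\phi^0$ almost everywhere $[G]$, and solves the equation on all of S. It satisfies $\|\phi\|_{\mathcal C}\le C\|\gamma\|_{\mathcal C}$ and $\sup|\phi|\le C\sup|\gamma|$.

If $(\lambda+B_G)\phi=0$, then $\phi=0$ almost everywhere $[G]$. Hence $B_G\phi=0$ on S, and so $\phi=0$ on S. Thus $R_G$ exists and is uniformly bounded. Therefore $R_G$, $\phi_G$ and $I(G)$ are smooth. Observation (1) also gives $G\phi_G=0$, so $v(1,\phi_G)$ is well defined.

Finally, take $g=\mathrm{id}-F\,\mathrm{id}$ in (1.1). This gives
$$1=\langle g^\sharp,v(1,\phi_G)\rangle\le C\,I(G)^{1/2}.$$
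Hence $1/I(G)$ is bounded and smooth, and so is $\psi_G$. ∎

## References

Bhanja, J. and Ghosh, J. K. (1992). Efficient estimation with many nuisance parameters (Part III). *Sankhyā*, Ser. A, **54**, 297–308.

Bobrovsky, B. Z., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cramér–Rao bounds. *Ann. Statist.*, **15**, 1421–1438.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, **34**, 169–201.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.*, **3**, 1189–1242.

Ghosh, J. K. and Subramanyam, K. (1974). Second order efficiency of maximum likelihood estimators. *Sankhyā*, Ser. A, **36**, 325–358.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

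Hasminskii, R. Z. and Ibragimov, I. A. (1983). On asymptotic efficiency in the presence of an infinite dimensional nuisance parameter. *Lecture Notes in Math.*, **1021**, 195–229, Springer-Verlag, New York.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.*, **41**, 783–801.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Mattner, L. (1996). Complete order statistics in parametric models. *Ann. Statist.*, **24**, 1265–1282.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, **72**, 219–255.

Rao, C. R. (1961). Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 531–545.

van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.*, **22**, 1896–1916.
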